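# Excess Risk under Synthetic Augmentation: A Short Proof by One Expansion and One Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained with synthetic minority samples is affected by sampling noise, by the remaining class imbalance, and by the errors of the generator. The main theorem of Ma and Zhang (2026) combines these effects in one formula: up to a third-order remainder, the balanced excess risk is a quadratic polynomial in a Gaussian vector.

We give a short, self-contained proof with the same leading terms and the same remainder, for arbitrary synthetic sizes and biases. One expansion at the balanced minimizer reduces the excess risk to a quadratic form in the empirical gradient. Adding one auxiliary noise vector to the gradient sum then lets the ordinary central limit theorem supply the Gaussian vector. No Berry–Esseen bound is needed, and the argument also covers discrete covariates. We state the smoothness and localization conditions that the original proof leaves implicit, and show by example that neither can be omitted.

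## 1 Introduction

In imbalanced classification, the minority class is often enlarged with generated samples before a model is fitted (Chawla et al., 2002). This moves the class proportions toward balance, but part of the training data then comes from the wrong distribution. Ma and Zhang (2026, Theorem 2) describe the net effect through an *excess risk decomposition* with a bias term, a variance term and a cross term. Their convergence rates, and their prescriptions for the synthetic size, rest on this decomposition.

**What makes the decomposition difficult: the size of the remainder.** Let $n$ be the size of the augmented sample. When the bias vanishes, the excess risk has order $n^{-1}$ and the claimed remainder is $O_P(n^{-3/2})$. Asymptotic normality alone gives only $o_P(n^{-1})$. We therefore need to couple a normalized gradient sum to a Gaussian vector with error $O_P(n^{-1/2})$.

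The original proof obtains the coupling from a Berry–Esseen theorem for densities. It also makes two separate expansions, one for the bias and one for the noise. It then transfers the second to the balanced minimizer by perturbing an inverse Hessian and solving a Sylvester equation for a covariance square root.

**Two questions and the simplifications they suggest.**

> *Q1. Must bias and noise be expanded separately?*

No. At the balanced minimizer, the empirical gradient has exactly the mean and covariance that appear in the theorem. The three leading terms are the expansion of a single square, so nothing has to be transferred between base points.

> *Q2. Does the coupling require a rate in the central limit theorem?*

No. We add to the unnormalized sum a vector $U$ whose law is fixed and whose characteristic function has small support. After normalization, the smoothed sum converges in total variation, by dominated convergence. It can therefore be made *equal* to a Gaussian vector with probability tending to one. The coupling error is then $U/\sqrt n$, which has the required order.

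This also closes a gap. The original argument needs the gradient sum to have a density, which its assumptions do not guarantee. For discrete covariates, the unsmoothed sum is at total variation distance one from the Gaussian law for every $n$.

**Related work.** Ahmad et al. (2025) and Xia and Klusowski (2026) bound the excess risk under synthetic oversampling. Ma, Lyu and Zhang (2026) give bounds that separate variance reduction from generator bias. We know of no proof of the Gaussian decomposition other than the original one.

Our ingredients have classical sources. The expansion is the usual one for smooth M-estimators (van der Vaart, 1998, Section 5.6). Smoothing by a kernel with compactly supported Fourier transform is a standard device for local limit theorems (Stone, 1965). The closest result is Theorem 1.3 of Bobkov and Marsiglietti (2020), which proves convergence of densities for i.i.d. sums smoothed in this way. Our density step is their argument, adapted to triangular arrays and written out in full. Passing from total variation to a maximal coupling (Lindvall, 1992) is retained from Ma and Zhang. Our contribution is to combine these ideas into a proof that needs no quantitative limit theorem.

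Much stronger couplings are known (Zaitsev, 1987; Bonis, 2020; Fang et al., 2026). For bounded summands, Corollary 2.1 of Fang et al. implies our coupling lemma, but its proof uses the Föllmer process, exchangeable pairs and Hermite expansions. The classical Yurinskii coupling has rate $n^{-1/6}$ (see Cattaneo et al., 2026), which is too slow here. We use none of these results.

**Organization.** Section 2 sets up the problem. Section 3 states the assumptions and the theorem, and Section 4 states the two lemmas behind it. Section 5 discusses the scope of the argument. The Supplementary Materials verify the examples (Section S1) and contain the complete proof (Section S2).

## 2 Notation and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\succeq$ for the positive semidefinite order. Derivatives are taken in $\theta\in\Theta\subseteq\mathbb R^d$, with $d$ fixed. Limits and the symbols $O_P$, $o_P$ refer to an arbitrary sequence of sample sizes whose total tends to infinity. Constants do not vary along this sequence. As usual for couplings, the probability space may be enlarged by independent randomness.

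**Problem formulation.** The training set contains $n_0$ draws from $\mathcal P_0$ with label $0$, $n_1$ draws from $\mathcal P_1$ with label $1$, and $\tilde n\ge0$ synthetic draws from $\mathcal P_{\rm syn}$ with label $1$. The laws $\mathcal P_0,\mathcal P_1$ are fixed, whereas $\mathcal P_{\rm syn}$ may vary with the sample sizes. Put
$$
n=n_0+n_1+\tilde n,\qquad (\pi_0,\pi_1,\tilde\pi)=(n_0,n_1,\tilde n)/n .
$$
List the pooled sample as $(x_j,y_j)_{j\le n}$. For a loss $\ell$, write $\ell_j(\theta)=\ell(\theta;x_j,y_j)$, and let $L_0,L_1,L_{\rm syn}$ be the expected losses in the three groups. The **balanced**, **synthetic** and **empirical** risks are
$$
\mathcal R=\tfrac12L_0+\tfrac12L_1,\qquad
\tilde{\mathcal R}=\pi_0L_0+\pi_1L_1+\tilde\pi L_{\rm syn},\qquad
\hat{\mathcal R}=\frac1n\sum_{j=1}^n\ell_j ,
$$
with minimizers $\theta^*$, $\tilde\theta$ and $\hat\theta$ in $\Theta$. Let $\Sigma_0(\theta),\Sigma_1(\theta),\tilde\Sigma(\theta)$ be the covariances of $\nabla\ell(\theta;x,y)$ in the three groups, and set
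$$
\Sigma(\theta)=\pi_0\Sigma_0(\theta)+\pi_1\Sigma_1(\theta)+\tilde\pi\tilde\Sigma(\theta).
$$

## 3 Excess Risk Analysis at the Balanced Minimizer

**The bias as a gradient.** With $\phi=L_0-L_1$ and $\psi=L_{\rm syn}-L_1$, we have $\tilde{\mathcal R}-\mathcal R=(\pi_0-\frac12)\phi+\tilde\pi\psi$. The first-order bias vector of Ma and Zhang is therefore
$$
b(\theta)=(\pi_0-\tfrac12)\nabla\phi(\theta)+\tilde\pi\nabla\psi(\theta)=\nabla\tilde{\mathcal R}(\theta)-\nabla\mathcal R(\theta).
$$
We abbreviate $b=b(\theta^*)$ and $\Sigma=\Sigma(\theta^*)$, and write
$$
H=\nabla^2\mathcal R(\theta^*),\qquad
A=H+\nabla b(\theta^*)=\nabla^2\tilde{\mathcal R}(\theta^*),\qquad
Q=A^{-1}HA^{-1}.
$$

**Conditions for the representation.** The first assumption is the one displayed in the original paper.

**Assumption 1 (Population Conditions).** There are positive constants $\mu,\kappa,C,\lambda,L$ such that, for all $\theta\in\Theta$:

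- **(A1)** $\mathcal R(\theta^*)\ge\mathcal R(\theta)+\nabla\mathcal R(\theta)^\top(\theta^*-\theta)+\frac\mu2\|\theta^*-\theta\|^2$ and $\mathcal R(\theta)-\mathcal R(\theta^*)\ge\kappa\|\theta-\theta^*\|^2$.
- **(A2)** The covariates are bounded, and $\|\nabla b(\theta)\|\le C$.
- **(A3)** $\nabla^2\tilde{\mathcal R}(\theta)\succeq\lambda I$ and $\|\nabla^2\tilde{\mathcal R}(\theta)-\nabla^2\tilde{\mathcal R}(\tilde\theta)\|\le L\|\theta-\tilde\theta\|$.
- **(A4)** $\Sigma_0(\tilde\theta),\Sigma_1(\tilde\theta),\tilde\Sigma(\tilde\theta)$ are finite and $\succ\lambda I$, and $\|\Sigma(\tilde\theta)-\Sigma(\theta^*)\|\le L\|\tilde\theta-\theta^*\|$.

The second spells out the regularity that the original proof takes for granted. Let $\Theta_r=\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}$.

**Assumption 2 (Standing Regularity).**

- **(B1)** The $n$ observations are independent, and $\Theta$ is open and convex.
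- **(B2)** For each $r>0$ there is a function $M_r(x,y)$, with uniformly bounded third moments in the three groups, such that on $\Theta_r$ we have $\|\nabla\ell\|\le M_r$, $\|\nabla^2\ell\|\le M_r$, and $\nabla^2\ell$ is $M_r$-Lipschitz in $\theta$.
- **(B3)** $\hat\theta=O_P(1)$.

**Theorem 1 (Excess Risk Decomposition; Ma and Zhang, 2026, Theorem 2).** *Under Assumptions 1 and 2, there are random vectors $Z=Z_n\sim\mathcal N(0,I_d)$ such that*
$$
\mathcal R(\hat\theta)-\mathcal R(\theta^*)
=\frac12\,b^\top Qb+\frac1{\sqrt n}\,b^\top Q\Sigma^{1/2}Z+\frac1{2n}\,Z^\top\Sigma^{1/2}Q\Sigma^{1/2}Z+R, \tag{1}
$$
*where*
$$
R=O_P\Big(\|b\|^3+n^{-3/2}+\frac{\|b\|}{n}+\frac{\|b\|^2}{\sqrt n}\Big).
$$

The theorem places no restriction on the ratios of $n_0,n_1,\tilde n$, and it does not require $b\to0$.

**Remark 1 (Where the original proof uses Assumption 2).** Each part corresponds to steps in Section S4.2 of Ma and Zhang (2026).

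- Their proof sets gradients to zero at the minimizers, integrates along segments, and treats the three groups as independent. This is (B1).
- It applies Hoeffding's inequality to the loss gradients, uses an $n^{-1/2}$ rate for the empirical Hessian, expands $\nabla\hat{\mathcal R}$ with a quadratic remainder, and takes $\nabla^2\mathcal R$ to be Lipschitz. Condition (B2) is a standard form of this smoothness, with moments in place of boundedness. For bounded covariates and linear scores, it holds for the logistic, squared and exponential losses.
- It selects the small root of a quadratic inequality for $\|\hat\theta-\tilde\theta\|$, which presupposes that $\hat\theta$ is near $\tilde\theta$. Condition (B3) asks only for tightness. It is automatic when $\Theta$ is bounded, as in their Theorem 1, and when the loss is convex (Remark S1).

Some such conditions have to be read into the original statement, as the following examples show. Details are in Section S1.

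**Example 1 (Smoothness cannot be omitted).** There is a twice continuously differentiable loss for which Assumption 1, (B1) and (B3) hold, but (1) fails for every choice of $Z$.

**Example 2 (Localization cannot be omitted).** There is a loss for which Assumption 1, (B1) and (B2) hold, but (1) fails for every choice of $Z$.

## 4 Two Ingredients: Quadratic Reduction and Gaussian Coupling

The proof follows one random vector on one error scale:
$$
g=\nabla\hat{\mathcal R}(\theta^*),\qquad \varepsilon=\|b\|+n^{-1/2}.
$$

**Lemma 1 (Quadratic Reduction).** *Under (A3) and Assumption 2,*
$$
\mathcal R(\hat\theta)-\mathcal R(\theta^*)=\tfrac12\,g^\top Qg+O_P(\varepsilon^3).
$$

**Lemma 2 (Gaussian Coupling).** *Fix $K,c>0$. For each $n$, let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$, whose laws may depend on $n$. Suppose that $\mathbb E\|X_j\|^3\le K$ for all $j$ and that $V=\frac1n\sum_j\operatorname{Cov}(X_j)\succeq cI$. Then there are $Z=Z_n\sim\mathcal N(0,I_d)$ with*
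$$
\sum_{j=1}^nX_j=\sqrt n\,V^{1/2}Z+O_P(1).
$$

The vector $g$ has mean $b$ and covariance $\Sigma/n$. Lemma 2 lets us replace it in Lemma 1 by $b+n^{-1/2}\Sigma^{1/2}Z$. Expanding the square gives the three terms of (1), and expanding $\varepsilon^3$ gives the four terms of the remainder.

## 5 Discussion

The proof uses less than Assumption 1 provides. It never invokes (A1), (A2) or the second half of (A3), so unbounded covariates are allowed whenever (B2) holds. The weights $\frac12,\frac12$ in $\mathcal R$ also play no role. Replacing them by $\rho,1-\rho$ gives the weighted version in Remark 1 of Ma and Zhang (2026).

The argument is short because the theorem asks only for a coupling error that is bounded in probability. It gives no moment bound for the remainder and does not track the dimension. Like the original proof, it does not cover nonsmooth losses such as the hinge loss, or generators fitted on the same observations that train the classifier.

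---

# Supplementary Materials

## S1 Details of Examples

This section is not used in the proof of Theorem 1. In both examples $d=1$, the observations are independent, and $\bar x$ is the pooled sample mean.

### S1.1 Details of Example 1

Take $\Theta=(-3,3)$, $\tilde n=n_0+n_1$ and $n>16$. Let $\mathcal P_0=\mathcal P_1$ be uniform on $\{\pm1\}$, and let $\mathcal P_{\rm syn}$ be uniform on $\{2n^{-1/4}\pm2\}$. Set
$$
\ell(\theta;x,y)=\tfrac12\theta^2-x\theta+s(x)|\theta|^{5/2},
$$
where $s(x)=1$ for $|x|\le1$ and $s(x)=-1$ otherwise. Thus $s=1$ on the real half of the sample and $s=-1$ on the synthetic half, so
$$
\mathcal R=\tfrac12\theta^2+|\theta|^{5/2},\qquad
\tilde{\mathcal R}=\tfrac12\theta^2-n^{-1/4}\theta,\qquad
\hat{\mathcal R}=\tfrac12\theta^2-\bar x\theta .
$$
Here $\mathcal R$ is strongly convex with bounded second derivative, $\tilde{\mathcal R}''=1$, and the three gradient variances are $1,1,4$ at every $\theta$. Hence Assumption 1, (B1) and (B3) hold, with $b=-n^{-1/4}$ and $Q=1$.

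Since $\hat\theta=\bar x=n^{-1/4}+O_P(n^{-1/2})$, the excess risk is $\frac12n^{-1/2}+n^{-5/8}+O_P(n^{-3/4})$. For any standard normal $Z$, formula (1) would instead give $\frac12n^{-1/2}+O_P(n^{-3/4})$.

### S1.2 Details of Example 2

Take $\Theta=\mathbb R$. Let all three laws put mass $2^{-k-1}$ on each of $\pm1/k$, for $k\ge1$. Choose a smooth function $\chi$ that is supported in $(-\frac12,\frac12)$ and takes both values $\pm1$. For $x=\pm1/k$, set
$$
\ell(\theta;x,y)=\tfrac12\theta^2-x\theta+8^kx\,\chi(\theta-k).
$$
By symmetry, $\mathcal R=\tilde{\mathcal R}=\theta^2/2$, and the gradient variance at $0$ is $\operatorname{Var}(x)>0$. Only finitely many bumps meet a bounded set. Hence Assumption 1, (B1) and (B2) hold, with $b=0$. Each sample activates finitely many bumps, so $\hat\theta$ exists.

Now let $k=\lceil\frac12\log_2n\rceil$. The number of observations at $\pm1/k$ tends to infinity in probability, so the two signs have unequal counts with probability tending to one. On that event,
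$$
\min\hat{\mathcal R}\le(k+1)^2-\frac{8^k}{kn}\longrightarrow-\infty .
$$
On each bounded set, $\hat{\mathcal R}$ is bounded below uniformly in $n$. Therefore $|\hat\theta|\to\infty$ in probability and the excess risk diverges, whereas (1) would make it $O_P(n^{-1})$.

## S2 Proofs

### S2.1 Proof of Lemma 1

Condition (B2) permits differentiation under the expectation and shows that $b$ and $\Sigma$ are bounded. In particular, $\varepsilon=O(1)$. By (A3), $\|A^{-1}\|\le1/\lambda$, so $Q$ is bounded. Since $\nabla\mathcal R(\theta^*)=0$ and the observations are independent,
$$
\mathbb Eg=\nabla\tilde{\mathcal R}(\theta^*)=b,\qquad \operatorname{Cov}(g)=\Sigma/n .
$$
Thus $g=O_P(\varepsilon)$. We will also use that, for bounded symmetric matrices $B$,
$$
u=O_P(\varepsilon),\quad u-v=O_P(\varepsilon^2)
\quad\Longrightarrow\quad
u^\top Bu-v^\top Bv=(u-v)^\top B(u+v)=O_P(\varepsilon^3). \tag{S1}
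$$

**Curvature.** Fix $r$. On $\Theta_r$, the Hessians of $\mathcal R$ and $\tilde{\mathcal R}$ have bounded Lipschitz constants. The Hessian of $\hat{\mathcal R}$ has Lipschitz constant $\bar M=\frac1n\sum_jM_r(x_j,y_j)=O_P(1)$. At each fixed $\theta$, Chebyshev's inequality gives
$$
\nabla^2\hat{\mathcal R}(\theta)-\nabla^2\tilde{\mathcal R}(\theta)=O_P(n^{-1/2}). \tag{S2}
$$
Applying (S2) on a finite $\eta$-net bounds this difference, uniformly over $\Theta_r$, by $o_P(1)+\eta(\bar M+O(1))$. As $\eta>0$ is arbitrary, the difference is uniformly $o_P(1)$. By (A3), with probability tending to one,
$$
\nabla^2\hat{\mathcal R}\succeq\tfrac\lambda2I\quad\text{throughout }\Theta_r. \tag{S3}
$$

**Expansion.** By (B3), $\limsup_n\mathbb P(\hat\theta\notin\Theta_r)\to0$ as $r\to\infty$. It therefore suffices to argue, for each fixed $r$, on the event where $\hat\theta\in\Theta_r$ and (S3) holds. Put
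$$
\Delta=\hat\theta-\theta^*,\qquad \hat A=\int_0^1\nabla^2\hat{\mathcal R}(\theta^*+t\Delta)\,dt .
$$
The equation $\nabla\hat{\mathcal R}(\hat\theta)=0$ reads $\hat A\Delta=-g$. By (S3), $\|\Delta\|\le2\|g\|/\lambda=O_P(\varepsilon)$. By (S2) at $\theta^*$,
$$
\|\hat A-A\|\le\bar M\|\Delta\|+O_P(n^{-1/2})=O_P(\varepsilon).
$$
Consequently,
$$
\Delta+A^{-1}g=A^{-1}(A-\hat A)\Delta=O_P(\varepsilon^2).
$$
Taylor's formula for $\mathcal R$, followed by (S1) with $u=\Delta$ and $v=-A^{-1}g$, gives
$$
\mathcal R(\hat\theta)-\mathcal R(\theta^*)=\tfrac12\Delta^\top H\Delta+O(\|\Delta\|^3)=\tfrac12g^\top Qg+O_P(\varepsilon^3).\qquad\blacksquare
$$

**Remark S1 (Convex losses satisfy (B3)).** The proof of (S3) did not use (B3). Since $g=b+o_P(1)$ and $b$ is bounded, we can fix $r$ so that $\|g\|<\lambda r/2$ with probability tending to one. On this event and (S3), the derivative of $\hat{\mathcal R}$ along any ray from $\theta^*$ is positive at distance $r$, if the ray stays in $\Theta$ that far. For a convex loss it remains positive farther out. Hence $\hat\theta\in\Theta_r$.

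### S2.2 Proof of Lemma 2

We may assume $V=I$. Indeed, replacing $X_j$ by $V^{-1/2}X_j$ changes $K$ to $Kc^{-3/2}$, and undoing the replacement multiplies the error by at most $\|V^{1/2}\|\le K^{1/3}$. Write $S=\sum_jX_j$.

**Low frequencies.** Let $X_j'$ be an independent copy of $X_j$. From $\cos u\le1-u^2/2+|u|^3/6$ and $\mathbb E\|X_j-X_j'\|^3\le8K$, we get
$$
\big|\mathbb Ee^{is^\top X_j}\big|^2=\mathbb E\cos\big(s^\top(X_j-X_j')\big)\le1-s^\top\operatorname{Cov}(X_j)s+\tfrac43K\|s\|^3 .
$$
Using $1+u\le e^u$ and multiplying over $j$ yields
$$
\big|\mathbb Ee^{is^\top S}\big|\le e^{-n\|s\|^2/4}\qquad\text{for }\|s\|\le\delta:=\frac3{8K}. \tag{S4}
$$

**Smoothing.** Put $a=\delta/\sqrt d$. Let $U$ be independent of the data, with independent coordinates having the Fejér density $(1-\cos au)/(\pi au^2)$. Its characteristic function is $\prod_{k=1}^d(1-|s_k|/a)_+$, which vanishes for $\|s\|>\delta$. The law of $U$ does not depend on $n$.

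Let $h_n$ be the characteristic function of $W=(S+U)/\sqrt n$. By (S4) and the choice of $U$,
$$
|h_n(t)|\le e^{-\|t\|^2/4}\qquad\text{for every }t\in\mathbb R^d .
$$
We have $\operatorname{Cov}(S)=nI$ and $n^{-3/2}\sum_j\mathbb E\|X_j\|^3\to0$, so Lyapunov's central limit theorem gives $S/\sqrt n\Rightarrow\mathcal N(0,I_d)$. Since $U/\sqrt n\to0$ in probability, $h_n(t)\to e^{-\|t\|^2/2}$ for every $t$. By Fourier inversion and dominated convergence, $W$ has a density
$$
p_n(w)=(2\pi)^{-d}\int e^{-it^\top w}h_n(t)\,dt
$$
that converges pointwise to the standard normal density $p$. Dominated convergence then gives $m_n:=\int\min(p_n,p)\to1$.

**Coupling.** Given $W$, set $Z=W$ with probability $\min\{1,p(W)/p_n(W)\}$. Otherwise draw $Z$ from the density $(p-p_n)_+/(1-m_n)$; this second case has probability $1-m_n$. The density of $Z$ is $\min(p_n,p)+(p-p_n)_+=p$.

On the event $Z=W$, we have $S-\sqrt nZ=-U$. Hence, for every $T>0$,
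$$
\mathbb P\big(\|S-\sqrt nZ\|>T\big)\le\mathbb P(\|U\|>T)+1-m_n .
$$
Letting $n\to\infty$ and then $T\to\infty$ proves $S-\sqrt nZ=O_P(1)$. $\blacksquare$

### S2.3 Proof of Theorem 1

We first construct $Z\sim\mathcal N(0,I_d)$ such that
$$
g=b+n^{-1/2}\Sigma^{1/2}Z+O_P(\varepsilon^2). \tag{S5}
$$
By (A3) and $\nabla\tilde{\mathcal R}(\tilde\theta)=0$, we have $\lambda\|\theta^*-\tilde\theta\|^2\le b^\top(\theta^*-\tilde\theta)$. Thus $\|\theta^*-\tilde\theta\|\le\|b\|/\lambda$, and (A4) gives $\Sigma\succeq(\lambda-L\|b\|/\lambda)I$. Split the sequence of sample sizes into two parts.

- Where $\|b\|\le\lambda^2/(2L)$, we have $\Sigma\succeq\frac\lambda2I$. Apply Lemma 2 to $X_j=\nabla\ell_j(\theta^*)-\mathbb E\nabla\ell_j(\theta^*)$. These vectors have bounded third moments by (B2), average covariance $\Sigma$, and sum $n(g-b)$. This gives (S5), because the error is $O_P(n^{-1})$ and $n^{-1}\le\varepsilon^2$.
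- Where $\|b\|>\lambda^2/(2L)$, the scale $\varepsilon$ is bounded away from zero. Any standard normal $Z$ then satisfies (S5), because $g-b$ and $n^{-1/2}\Sigma^{1/2}Z$ are both $O_P(1)$.

Lemma 1, (S5) and (S1) now give
$$
\mathcal R(\hat\theta)-\mathcal R(\theta^*)=\tfrac12\big(b+n^{-1/2}\Sigma^{1/2}Z\big)^\top Q\big(b+n^{-1/2}\Sigma^{1/2}Z\big)+O_P(\varepsilon^3).
$$
Since $Q$ is symmetric, the quadratic form expands into the three leading terms of (1). Finally,
$$
\varepsilon^3=\|b\|^3+\frac{3\|b\|^2}{\sqrt n}+\frac{3\|b\|}{n}+n^{-3/2},
$$
which is the stated order of the remainder. $\blacksquare$
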